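# BICO Revisited: One Bound for Coreset Quality and Size

Claude

*Autonomous unpublished manuscript*

BICO, due to Fichtenberger, Gillé, Schmidt, Schwiegelshohn and Sohler [3], summarizes a stream of points for $k$-means clustering. Their main theorem states that, in constant dimension $d$, the summary is a $(k,\varepsilon)$-coreset of size $O(k\cdot\log n\cdot\varepsilon^{-(d+2)})$.

We give a short proof in which quality and size follow from the same inequality. It uses the original parameters and yields the smaller size $O(k\cdot\log n\cdot\varepsilon^{-d})$.

One correction is needed. Before opening a node, the algorithm has to check the whole level of its tree, whereas the published pseudocode checks only the siblings of the new node. For that pseudocode the theorem is false, even for $d=1$ and $k=2$.

## 1 Introduction

When a point set is too large to store, it can be clustered through a *coreset*, a small weighted set on which every choice of $k$ centers has about the same cost as on the input. BICO builds one point by point. It collects the input in groups, arranges the groups in a tree with shrinking radii, and reports their centroids.

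An analysis has to show that the points move little when they are replaced by these centroids, and that there are few groups. We show that both statements are bounds on a single sum.

**Related Work.** BICO takes its data structure from BIRCH [9]. Its guarantee is Theorem 5 of [3], where the proof is omitted. The closest earlier work is the analysis in Section 5.4 of Schmidt's dissertation [6], whose Lemma 5.4.3 bounds the movement of the points, as reported in [7]. We have not been able to compare our proof with that text line by line, and our counterexample refers only to the pseudocode in [3].

Our tools are standard. Bounding the movement of points goes back to Har-Peled and Mazumdar [5], who obtain size $O(k\cdot\log n\cdot\varepsilon^{-d})$ offline. Frahling and Sohler [4] count heavy grid cells by separating those near an optimal center from those far away, and we use the same distinction. We pass from movement to cost by the triangle inequality in $\mathbb R^n$, as in [7, 8]. Separation across a whole level is familiar from cover trees [1]. Schmidt and Wargalla [8] quote a size of $\tilde O(k\varepsilon^{-d}\log n)$ for BICO by reference to [3], where the stated exponent is $d+2$.

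**Our Contribution.** We give each group a *charge* and bound the total charge (Lemma 6). The charge of a group is at least its movement cost, which gives the quality. Every inner node and every top-level node has a large charge, which gives the size. The tree is therefore compared with an optimal solution only once, and we need neither a grid nor a bound on its depth. This shortcut also saves the factor $\varepsilon^{-2}$: the groups are paid for out of $O(\varepsilon^2\,OPT)$ instead of $OPT$.

Section 3 starts with the counterexample, which shows that the theorem cannot be proved for the literal pseudocode. The proof of the corrected theorem, under "The basic algorithm", is independent of the example. We finish by removing the assumption that $OPT$ is approximately known.

## 2 Preliminaries

**The $k$-means problem.** The input is a multiset $P$ of $n\ge2$ points in $\mathbb R^d$, arriving in any order. We write $\operatorname{cost}(P,C)=\sum_{p\in P}\operatorname{dist}(p,C)^2$, and $OPT$ for its minimum over all sets $C$ of $k$ centers. A multiset $X$ has centroid $\mu(X)$, and we put $\operatorname{cost}(X)=\operatorname{cost}(X,\{\mu(X)\})$.

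Logarithms are binary, and $0<\varepsilon\le1$ as usual. Some upper bound on $\varepsilon$ is implicit in [3], since the size bound tends to zero as $\varepsilon$ grows. We use two elementary facts.

**Fact 1.** *If $X$ lies in a ball of radius $R$, then $\operatorname{cost}(X)\le|X|R^2$.*

This holds because the centroid is the best single center.

**Fact 2.** *A ball of radius $aR$ contains at most $(2a+1)^d$ points with pairwise distances greater than $R$.*

Indeed, the balls of radius $R/2$ around these points are disjoint and lie in a ball of radius $(a+\frac12)R$.

**BICO.** A *Clustering Feature* (CF) stores the size, the sum and the sum of squared norms of a multiset $X$. This suffices to form unions and to compute $\mu(X)$ and $\operatorname{cost}(X)$, so we identify the CF with $X$. Each CF has a *level* $i\ge1$ and a *reference point* $r_X$, its first point. For a threshold $T>0$, the radius of level $i$ is
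$$R_i=\sqrt{T/(8\cdot2^i)}.$$

Algorithm 1: Inserting a point $p$

```
1  i := 1
2  if no CF on level i has its reference point within R_i of p:
       open the CF {p} on level i and stop
       (for i > 1, its parent is the CF that last rejected p)
3  let X be any such CF, for example the nearest
4  if cost(X ∪ {p}) ≤ T: add p to X and stop
5  otherwise X rejects p: set i := i + 1 and go to line 2
```

We call the pseudocode of [3] the *sibling version*. For $i>1$, it restricts lines 2 and 3 to the children of the CF that has just rejected $p$. It always takes the nearest candidate. There is no other difference. As in Theorem 5 of [3], $T$ is fixed for now and no rebuilding takes place.

**Coresets.** The *summary* $S$ consists of the centroids $\mu(X)$ of all CFs, with weights $|X|$. Its cost is $\operatorname{cost}_w(S,C)=\sum_X|X|\operatorname{dist}(\mu(X),C)^2$.

**Definition 3** ([5])**.** *$S$ is a $(k,\varepsilon)$-coreset if every set $C$ of $k$ centers satisfies*
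$$(1-\varepsilon)\operatorname{cost}(P,C)\le\operatorname{cost}_w(S,C)\le(1+\varepsilon)\operatorname{cost}(P,C).$$

The hypothesis on the threshold in [3] is
$$\frac{OPT}{k f}\le T\le\frac{2\,OPT}{k f},\qquad f=\frac{2\cdot\log n\cdot4^d\cdot\sqrt{40}^{\,d+2}}{\varepsilon^{d+2}}.\tag{1}$$

## 3 BICO: Combining Quality and Size

In the sibling version, CFs on one level with different parents can cover the same region. A stream can use this to make many CFs mix the same two clusters.

**Theorem 4.** *Fix $\varepsilon$, and let $d=1$ and $k=2$. There are arbitrarily long streams, with thresholds satisfying (1), on which the sibling version opens $\Omega(n^{1/7})$ CFs and its summary overestimates the cost of some pair of centers by a factor $\Omega(n^{1/7}/\log n)$.*

*Proof.* Take a large integer $h$ and set $T=1600\cdot64^h$, so that $R_{6j+1}=10\cdot8^{h-j}$. Define a labelled tree with levels $1,\dots,6h+1$ below a virtual root:

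- On a *branching* level $i=6j+1$, every node of the previous level has a first child labelled $0.8R_i$ and a second child labelled $-0.5R_i$.
- On any other level, every node of the previous level has one child, labelled $1$.

All labels are nonzero integers with square at most $T/16$. The *block* of a node with label $r$ is the point $r$, followed by $(T-r^2-r)/2$ copies of $1$ and $(T-r^2+r)/2$ copies of $-1$. Both numbers are integers and at least $T/4$. A block has centroid $0$ and cost exactly $T$, so a CF holding it rejects every nonzero point. We send the blocks in depth-first preorder.

*Each block becomes a CF at the position of its node.* Assume this for the blocks before that of a node $v$, and let $p$ be a point of the block of $v$. Let $u$ be an already opened node on the path to $v$, on level $i$. Note that $R_i\ge10$.

- If level $i$ is not branching, then $u$ has no sibling and $|p-r_u|\le0.8R_i+1\le R_i$.
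- If it is branching, then $|p|\le R_i/10$, because $p$ is $\pm1$ or a label from at least six levels further down. If $u$ is a first child, its sibling is not yet open and $|p-r_u|\le0.9R_i$. If $u$ is a second child, then $|p-r_u|\le0.6R_i$, while its sibling is at distance at least $0.7R_i$ from $p$.

So $p$ follows the path to $v$ and is rejected by all proper ancestors of $v$. The label of $v$ opens a new CF, since an earlier sibling, if there is one, is $1.3$ radii away. This CF accepts the rest of the block, since every prefix has sum of squares at most $T$.

*The threshold.* The tree has $N=\Theta(2^h)$ nodes. We append one last point $z=2+\sqrt{fT}$, where $f$ is evaluated at the final length $n$. It forms a CF of its own. We have $n=\Theta(NT)=\Theta(128^h)$, so $N=\Theta(n^{1/7})$ and $f=\Theta(h)$.

For $C=\{-1,1\}$, the labels cost at most $\sum_{j\ge0}6\cdot2^{j+1}R_1^2/64^j<T$. Hence
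$$OPT\le\operatorname{cost}(P,C)\le T+(1+\sqrt{fT})^2\le2fT.$$
A solution with one center in $(-2,0)$ and one in $(0,2)$ pays at least $fT$ for $z$. Any other solution pays at least $NT/4\ge fT$ for the copies of $1$ or of $-1$. Thus $fT\le OPT\le2fT$, which is (1) for $k=2$.

Finally, the summary has weight $n-1$ at the origin. Its cost for $C$ is therefore too large by a factor of at least $(n-1)/(2fT)=\Omega(N/\log n)$. ∎

**The basic algorithm.** With the search extended to the whole level, the theorem of [3] holds, with a better size bound.

**Theorem 5.** *If $T$ satisfies (1), the summary computed by Algorithm 1 is a $(k,\varepsilon)$-coreset. For constant $d$, the number of CFs is $O(k\cdot\log n\cdot\varepsilon^{-d})$.*

Put $K=k\cdot\log n\cdot(4\sqrt{40}/\varepsilon)^d$. Then $kf=80K/\varepsilon^2$, and (1) reads
$$\varepsilon^2\,OPT/80\;\le\;KT\;\le\;\varepsilon^2\,OPT/40.\tag{2}$$
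Two properties are immediate from Algorithm 1.

- **(a)** The reference points on level $i$ have pairwise distances greater than $R_i$.
- **(b)** A CF $X$ on level $i$ has $\operatorname{cost}(X)\le T$ and lies within distance $R_i$ of $r_X$.

Define the *charge* of a CF $X$ on level $i$, and the total charge, by
$$\varphi(X)=\min\{T,\ |X|R_i^2\},\qquad\Phi=\sum_X\varphi(X).$$
The following lemma allows the larger radius $4R_i$ so that we can reuse it for rebuilding.

**Lemma 6.** *Let $T>0$ be arbitrary. Suppose that the CFs are disjoint parts of $P$, that (a) holds, and that every CF $X$ on level $i$ lies within distance $4R_i$ of $r_X$. Then*
$$\Phi\le\varepsilon^2\,OPT/16+KT.$$

*Proof.* Let $C^*$ be an optimal solution. If all points of a CF $X$ on level $i$ are at distance at least $4R_i/\varepsilon$ from $C^*$, then $\varphi(X)\le\varepsilon^2\operatorname{cost}(X,C^*)/16$. Such CFs contribute at most $\varepsilon^2\,OPT/16$.

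Every other CF on level $i$ has its reference point within $4R_i/\varepsilon+4R_i\le8R_i/\varepsilon$ of a center. By (a) and Fact 2, there are at most $k(17/\varepsilon)^d$ of them per level. Those on levels $i\le\log n$ thus contribute at most $k\log n\,(17/\varepsilon)^d\,T$. On deeper levels $R_i^2<T/(8n)$, so these levels together contribute at most $T/8$. As $4\sqrt{40}>18$, the last two contributions sum to at most $KT$. ∎

*Proof of Theorem 5.*

*Quality.* By (b) and Fact 1, $\operatorname{cost}(X)\le\varphi(X)$. Lemma 6 and the right half of (2) give
$$\sum_X\operatorname{cost}(X)\le\Phi\le\Big(\frac1{16}+\frac1{40}\Big)\varepsilon^2\,OPT\le\frac{\varepsilon^2}{9}\,OPT.\tag{3}$$
Given $k$ centers $C$, define $u,v\in\mathbb R^n$ by $u_p=\operatorname{dist}(p,C)$ and $v_p=\operatorname{dist}(\mu(X),C)$, where $X$ is the CF containing $p$. Then $\|u\|^2=\operatorname{cost}(P,C)\ge OPT$ and $\|v\|^2=\operatorname{cost}_w(S,C)$. Since $|u_p-v_p|\le\|p-\mu(X)\|$, inequality (3) yields $\|u-v\|\le\frac\varepsilon3\|u\|$. Therefore
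$$(1-\varepsilon)\|u\|^2\le(1-\tfrac\varepsilon3)^2\|u\|^2\le\|v\|^2\le(1+\tfrac\varepsilon3)^2\|u\|^2\le(1+\varepsilon)\|u\|^2.$$

*Size.* Call $X$ *heavy* if $\varphi(X)\ge T/64$. Lemma 6 and the left half of (2) give $\Phi\le6KT$, so at most $384K$ CFs are heavy.

Every CF on level 1 is heavy, because $R_1^2=T/16$. If a CF $X$ on level $i$ rejects a point, then $T<(|X|+1)R_i^2\le2|X|R_i^2$ by Fact 1, so $X$ is heavy from then on. Hence:

- **(c)** Every CF is heavy or is the child of a heavy CF.

The children of $X$ have their reference points within $R_i=\sqrt2R_{i+1}$ of $r_X$. By (a) and Fact 2, there are at most $(2\sqrt2+1)^d<4^d$ of them. So there are at most $384(4^d+1)K$ CFs. ∎

The search over whole levels was used only to obtain (a). Theorem 5 therefore also covers every run of the sibling version whose final tree satisfies (a).

**The Rebuilding Algorithm.** If $OPT$ is unknown, we follow [3] and double $T$ whenever there are too many CFs. In place of their rebuilding procedure, we reinsert the CFs. The radii stay bounded for the same reason as in the doubling algorithm of [2].

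Algorithm 2: Rebuilding

```
1  T := 2T; take all CFs out of the tree
2  for each CF Y, in order of increasing old level j:
3      run Algorithm 1 for the point r_Y, with Y in place of {p};
       if Y is rejected on level j, make it a child of the
       rejecting CF without searching level j + 1
```

We claim that insertions and rebuilding preserve (a), (c), and (b) with radius $4R_i$. Below, all radii refer to the new threshold, so the old radius of level $j$ is $R_{j+1}$.

For (a), only the placement of $Y$ on level $j+1$ is untested. At that moment, all reference points on this level come from the old level $j$, so they are more than $R_{j+1}$ apart.

For (b), the cost bound is enforced by line 4 of Algorithm 1. The CF $Y$ lies within $4R_{j+1}$ of $r_Y$, which suffices if it is placed on a level $i\le j+1$. If it is offered to a CF $X$ on a level $i\le j$, it lies within $R_i+4R_{i+1}<4R_i$ of $r_X$. The same bound holds for a new point $Y=\{p\}$.

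For (c), level 1 is heavy as before. If $X$ on level $i$ rejects $Y$, then $T<16(|X|+|Y|)R_i^2$ by Fact 1. Thus $|X|R_i^2>T/32$ or $|Y|R_{i+1}^2>T/64$. If $Y$ becomes a child of $X$, one of the two is therefore heavy, and it stays heavy until the next rebuilding.

**Running Time.** Assume that $n$ is known, as it is needed to set the space bound. Put $\varepsilon'=\varepsilon/4$, let $K'$ be the value of $K$ for $\varepsilon'$, and let $m=\lceil384(4^d+1)K'\rceil$.

We store the input exactly, with multiplicities, until $m+1$ distinct points have appeared. If this never happens, we are done. Otherwise, as in [3], we set $T$ to their smallest squared distance. Each location becomes a CF on level 1, so (a), (b) and (c) hold. From then on, we rebuild for as long as there are more than $m$ CFs, and insert the next point otherwise. There are never more than $m+1$ CFs.

By the size argument, having more than $m$ CFs implies $K'T<\varepsilon'^2\,OPT/80$. Hence $K'T\le\varepsilon'^2\,OPT/40$ holds initially and after every doubling. With radius $4R_i$, Fact 1 gives $\operatorname{cost}(X)\le16\varphi(X)$. As in (3),
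$$\sum_X\operatorname{cost}(X)\le16\,\varepsilon'^2\,OPT/9=\varepsilon^2\,OPT/9,$$
and the quality argument applies.

Let $\Delta$ be the ratio of the largest to the smallest nonzero distance in $P$. Since $T\le OPT\le n\cdot\operatorname{diam}(P)^2$ throughout, there are at most $\log(n\Delta^2)$ doublings, each with $m+1$ reinsertions. Let $N(m)$ bound the time for one execution of Algorithm 1. Scanning each level once gives $N(m)=O(m)$.

**Corollary 7.** *For constant $d$, Algorithms 1 and 2 compute a $(k,\varepsilon)$-coreset in one pass, without knowledge of $OPT$. They store $O(m)$ numbers, where $m=O(k\cdot\log n\cdot\varepsilon^{-d})$, and take time $O(N(m)\cdot(n+m\log(n\Delta)))$.*
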